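# A short proof that brother-connected tree preconditioners have no fill-in

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frangioni and Gentile showed that the preconditioner associated with a brother-connected tree has, after a suitable ordering of the nodes, a Cholesky factor without fill-in. We give a short, self-contained proof of this theorem, for brother-connected trees of any depth and for arbitrary positive arc weights. The original nested inductions on partially factorized matrices are replaced by one induction on the graph, followed by the inspection of a single matrix entry. No result on triangulated graphs is used.

*Key words:* Min Cost Flow problems, preconditioners, Cholesky factorization, brother-connected trees.

## 1. Introduction

Let $G=(N,A)$ be a connected network with $n$ nodes and node-arc incidence matrix $E$. An Interior Point method for the Min Cost Flow (MCF) problem

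$$\min\{\,cx : Ex=b,\ 0\le x\le u\,\} \tag{1}$$

spends most of its time on linear systems with matrix $M=E\Theta E^T$, where $\Theta$ is a diagonal matrix of positive arc weights. If the Conjugate Gradient method is used for these systems, any connected spanning subgraph $S$ of $G$ supplies a preconditioner

$$M_S=E_S\Theta_SE_S^T , \tag{2}$$

in which only the arcs of $S$ are retained. Such a preconditioner is cheap to apply when its Cholesky factor is sparse.

Frangioni and Gentile [2, 3] introduced for this purpose the *brother-connected trees* (BCTs), which are spanning trees recursively enriched with arcs between brothers. Their main result [2, Theorem 4.3] says that the nodes of any BCT $S$ can be ordered so that $M_S$ is factorized without fill-in.

The purpose of this note is to prove that theorem more simply. The proof rests on one observation. If sons are listed before fathers, then the neighbours that follow a node are its father and some of its brothers, and the father is adjacent to all of these brothers. So only the brothers need attention, and the recursive definition takes care of them.

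Section 2 fixes the notation and reviews the earlier arguments. Section 3 contains the proof. Section 4 recovers the complexity bounds and the variants of [2], and Section 5 concludes.

## 2. Subgraph-based preconditioners and fill-in

Two distinct nodes are *adjacent*, or *neighbours*, if some arc of $S$ joins them, in either direction. An off-diagonal entry $(i,j)$ of $M_S$ is minus the total weight of the arcs of $S$ joining $i$ and $j$. It is therefore nonzero exactly when $i$ and $j$ are adjacent.

As in [2], the row of one arbitrary node is deleted from $E$. Then $M_S$ is positive definite. Indeed, putting $y_i=0$ at the deleted node, we have

$$y^TM_Sy=\sum_{(i,j)\text{ arc of }S}\theta_{ij}(y_i-y_j)^2,$$

which vanishes only for $y=0$ because $S$ is connected.

Once its indices are ordered, a symmetric positive definite matrix $B$ has a unique factorization $B=LDL^T$, with $L$ unit lower triangular and $D$ diagonal with entries $d_j>0$. Entry by entry, this reads

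$$b_{ij}=l_{ij}d_j+\sum_{k<j}l_{ik}\,d_k\,l_{jk}\qquad (i\ge j). \tag{3}$$

The Cholesky factor $L$ has *no fill-in* if $l_{ij}=0$ whenever $b_{ij}=0$.

For a tree, fill-in is avoided by placing sons before fathers, as has been known since Parter [6]. Steinman and Buttenschön [8, Theorem 3.3] treat the block version by ordering the nodes by decreasing distance from the root and reading the factorization column by column. Both devices appear below.

For a BCT, the proof in [2] first establishes two lemmas on bordering a matrix with a new row and column. It then runs an induction on the depth of the BCT and, inside it, a second induction on the number of non-leaf nodes of the spanning tree. Each inner step splits the graph, merges two orderings, and follows the factorization through the blocks of the resulting matrix.

The journal version [3] presents BCTs as triangulated (chordal) graphs, which gives a second route in three steps. One shows that a BCT is triangulated. One then applies the theorem of Dirac [1] and Fulkerson and Gross [4] that every triangulated graph has a *perfect elimination ordering*, that is, an ordering such that

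> **(P)** any two neighbours of a node that both follow it are adjacent.

Finally, one uses the fact that such an ordering creates no fill-in (Rose [7]).

We obtain (P) directly from the definition of a BCT, so that cycles, chords and the theorem of [1, 4] are not needed. The passage from (P) to the absence of fill-in is Rose's, and we include its short proof. The idea of composing the orderings of smaller BCTs is already in [2], and induction inside the distance layers of a graph is a familiar tool for triangulated graphs (see, e.g., [5]). Our contribution is only the shorter verification, through identity (4) below.

## 3. Brother-connected trees

We restate [2, Definition 4.1].

**Definition 3.1.** A graph $S$ is a *brother-connected tree* if it has a rooted spanning tree $T$ with the following property. Delete the arcs of $T$ from $S$, and call the remaining connected components *groups*. Then every group with more than one node consists of sons of one and the same node of $T$, and is itself a brother-connected tree. A BCT *in $G$* is a spanning subgraph of $G$ that is a BCT.

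Ordinary trees, including the tree with one node, are the case where every group is a single node. The root of $T$, having no father, always forms a group by itself.

**Lemma 3.1.** *The nodes of every BCT $S$ have an ordering with property (P).*

**Proof:** We use induction on the number of nodes, the case of one node being trivial. Otherwise each group is a BCT with fewer nodes than $S$, and so has an ordering with property (P). All nodes of a group are at the same distance from the root in $T$. Concatenate the orderings of the groups by decreasing distance, breaking ties between groups arbitrarily.

The root comes last, so no neighbour follows it. Let $k$ be any other node, with father $p$ and group $C$. Each arc at $k$ lies either in $C$ or in $T$. An arc of $T$ leads either to $p$, which follows $k$, or to a son of $k$, which precedes $k$. Hence

$$\{\text{later neighbours of }k\text{ in }S\}=\{p\}\cup\{\text{later neighbours of }k\text{ in }C\}. \tag{4}$$

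The nodes of the last set are adjacent to each other by induction, and they are adjacent to $p$ because they are its sons. $\square$

**Theorem 3.2.** *Let $S$ be a BCT in $G$. There is an ordering of the nodes such that, for all positive arc weights and every choice of the deleted node, the Cholesky factor $L$ of $M_S$ has no fill-in.*

**Proof:** Take the ordering of Lemma 3.1 and put $B=M_S$. Suppose that $l_{ij}\neq0$ for some nonadjacent nodes $i>j$, and choose such a pair with $j$ smallest. Since $b_{ij}=0$ and $l_{ij}d_j\ne0$, equation (3) gives a node $k<j$ with $l_{ik}\neq0$ and $l_{jk}\neq0$. By the minimality of $j$, both $i$ and $j$ are neighbours of $k$. They both follow $k$, so they are adjacent by (P), a contradiction. $\square$

This completes the proof of [2, Theorem 4.3]. The next example illustrates the ordering, and also a step of the original proof that is no longer needed.

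**Example 3.1.** Let the root $r$ have sons $a,w,z$, joined by the path $a-w-z$, and let $w$ have one son $v$. Rooting the path at $z$, we get the ordering $v,a,w,z,r$. The sets of later neighbours are, in this order,

$$\{w\},\quad\{w,r\},\quad\{z,r\},\quad\{r\},\quad\emptyset .$$

On this graph, the inner induction of [2] removes $v$ and then assumes that $w$, now a leaf of the spanning tree, comes first among the remaining nodes. With $r$ as the deleted node, this would create fill-in between $a$ and $z$. The assumption is not essential in [2], since eliminating $v$ changes only the diagonal entry of $w$. In the proof above the question does not arise.

## 4. Further consequences

Nothing in this section is needed for Theorem 3.2. We show that the same argument also gives the computational statements that accompany the theorem in [2].

### 4.1. Cost of the factorization

Fix the trees used at all stages of Definition 3.1. The *depth* of a BCT is $0$ for a single node, and otherwise one more than the largest depth of its groups. Thus an ordinary tree with at least one arc has depth $1$, as in [2].

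**Corollary 4.1.** *Let $S$ be a BCT in $G$ of depth $h\ge1$, given together with its trees and groups at all stages. The ordering of Lemma 3.1 can be found in $O(nh)$ time. With this ordering, each column of $L$ has at most $h$ nonzeroes below the diagonal. The matrix $M_S$ can be factorized with $O(nh^2)$ arithmetic operations, and each system with matrix $M_S$ can then be solved with $O(nh)$ operations.*

**Proof:** Apart from the recursive calls, ordering a BCT requires a breadth-first visit of $T$ and a bucket sort of the groups by distance. Both are linear in its number of nodes. The BCTs handled at the same level of the recursion are node-disjoint, so the total time is $O(nh)$.

By (4) and induction on the depth, every node has at most $h$ later neighbours. Theorem 3.2 then gives the bound on the columns of $L$. Hence each index $k$ contributes at most $h^2$ nonzero terms to the sums in (3), over all pairs $i\ge j$. Solving (3) column by column, for $d_j$ and the at most $h$ entries $l_{ij}$ that can be nonzero, therefore takes $O(nh^2)$ operations. Finally, $L$ has $O(nh)$ nonzeroes, which bounds the cost of the two triangular solves and the diagonal one. $\square$

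### 4.2. Modified preconditioners

The proof of Theorem 3.2 uses only two facts about the symmetric matrix $B$: it is positive definite, and $b_{ij}=0$ for distinct nonadjacent nodes. It therefore applies unchanged to the two modifications in [2, Section 6].

The first adds to $S$ the arcs parallel to those already present, which does not alter adjacency. The second replaces $M_S$ by

$$M_S+\rho\,\mathrm{diag}(M-M_S),\qquad \rho\ge0 .$$

Since $M-M_S$ is positive semidefinite, this adds a nonnegative diagonal matrix. Both positive definiteness and the off-diagonal entries are preserved.

## 5. Conclusion

The no fill-in theorem for brother-connected trees reduces to identity (4): each level of the recursion gives a node at most one new later neighbour, its father, and this father is adjacent to all the others. Because the identity concerns only the graph, one ordering serves for all positive weights and any deleted node, and hence for every iteration of an Interior Point method that uses the same subgraph. The same identity also bounds the cost of computing and applying the factorization.
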